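# Parametric level correlations in Dyson's Brownian-motion model with configuration-dependent friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Brownian-motion model of parametric spectral correlations is solved at long wavelengths without assuming a constant friction coefficient. The $N$ levels lie on a ring, the repulsion exponent $\beta$ is any positive number, and the mobility is any matrix function of the levels that is uniformly elliptic, homogeneous and quasi-local. We prove that the density correlation function keeps the form found by Beenakker and Rejaei, with a friction coefficient renormalized by a variational formula. The equal-energy current correlator has the universal tail $-2/\pi^2\beta X^2$ for $1\ll X^2\ll N$, and so does the velocity correlator of an individual level. An example shows that the last statement can fail without quasi-locality.

## I. Introduction

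We study how the energy levels of a complex quantum system at one value of an external parameter are correlated with those at another. Szafer and Altshuler [1] and Simons and Altshuler [2] found that the correlator of the level current, at equal energies and parameter separation $X$, has a tail that contains no microscopic quantity,

$$C(0,X)\simeq-\frac{2}{\pi^2\beta X^2}.\tag{1.1}$$

Beenakker and Rejaei [3] obtained this law from Dyson's Brownian-motion model [4], in which the levels diffuse in a fictitious time $\tau=X^2$ with friction coefficient $\gamma$. Their central result, in units of the mean level spacing, is the density correlation function

$$S(k,X)\simeq\frac{|k|}{\pi\beta}\exp(-\pi|k|X^2/\gamma),\qquad |k|\ll1.\tag{1.2}$$

Level repulsion fixes the equilibrium distribution, but it does not fix the dynamics. As Ref. [3] points out, $\gamma$ could be a matrix $\gamma_{ij}(\{E_n\})$, and the neglect of this "hydrodynamic interaction" is the basic assumption of the model. The purpose of this paper is to remove that assumption. For levels on a ring, every $\beta>0$, and every mobility $\gamma^{-1}$ that is uniformly elliptic, homogeneous and quasi-local, we prove Eq. (1.2) with an effective friction coefficient. We prove Eq. (1.1) with no change at all, both for the current and for a single level.

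Much has been learned about constant friction. Spohn proved that a tagged level has logarithmic variance at $\beta=2$ [5], and obtained the macroscopic fluctuations for general $\beta$ [6]. Ha, and Lesage, Pasquier and Serban, computed $S$ exactly at rational couplings [7]. Mesoscopic fluctuations were treated by Huang and Landon [8], and the linearized dynamics of labelled levels by Bourgade, Erdős, Yau and Yin [9]. The decay of the static pair correlation for all $\beta$ was recently established by Dumaz and Malvy and determined sharply by Assiotis [10]. We know of no corresponding dynamical result for a configuration-dependent friction.

With such a friction the model loses its exact solution, and the equation for the density no longer closes. It becomes a *non-gradient* system. Non-gradient systems with short-range forces were treated by Varadhan and Quastel [11]; see also Refs. [12,13]. We follow Varadhan's strategy of approximating a stationary closed form by gradients of local functions. Here the forces are singular and of long range, and the equilibrium state is not a product measure. We construct the approximation instead from the convexity of the logarithmic repulsion, in the manner of Bochner's vanishing theorem.

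The model is defined in Sec. II and the theorem is stated in Sec. III. Section IV collects estimates that do not depend on the mobility. Section V contains the approximation argument, and Sec. VI completes the proof. In Sec. VII we compare with the constant-friction theory.

## II. Brownian-motion model with hydrodynamic interaction

Equation (1.2) refers to a constant density of states, which we realize by placing the levels on a ring of length $N$. A configuration is an increasing sequence $\{E_j\}_{j\in\mathbb Z}$ with $E_{j+N}=E_j+N$, modulo a common shift by $N$. The spacings are $g_j=E_{j+1}-E_j$. The equilibrium distribution is

$$P_{\rm eq}\propto e^{-\beta W},\qquad W=-\sum_{1\le i<j\le N}\ln\sin\frac{\pi(E_j-E_i)}{N}.\tag{2.1}$$

We write $\langle\cdot\rangle$ for its average, $(f,f')=\langle f^*f'\rangle$, and $\|\cdot\|_p$ for the $L^p$ norm, omitting $p=2$. Also $\partial_j=\partial/\partial E_j$. Sums over levels run over one period unless stated otherwise.

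Let $M=\gamma^{-1}$ be a real symmetric $N\times N$ matrix that depends measurably on the configuration. The Fokker–Planck equation is

$$\frac{\partial P}{\partial\tau}=\sum_{i,j}\partial_i\Big[M_{ij}\big(P\,\partial_jW+\beta^{-1}\partial_jP\big)\Big].\tag{2.2}$$

Precisely, observables evolve by $e^{\tau L}$, where $-L$ is the self-adjoint operator of the form

$$\mathcal E(f,f')=\beta^{-1}\langle\nabla f^*\cdot M\nabla f'\rangle,\qquad \mathcal E(f)=\mathcal E(f,f).\tag{2.3}$$

Its domain $H^1$ consists of all $f\in L^2$ with weak gradient in $L^2$. Levels that meet are thus reflected.

Let $Rf$ denote $f$ evaluated after the relabelling $E_j\to E_{j+1}$. A *local function* is a bounded measurable function of finitely many spacings, independent of $N$. It is a *test function* if it is the restriction of a smooth function of compact support. A matrix $M'$ has *finite range* if $M'_{i,i+j}=R^im_j$ for $|j|\le r$, with $r$ fixed and $m_j$ local, and its other entries vanish. We assume the following.

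**(M1) Ellipticity.** $\Theta^{-1}\le M\le\Theta$, with $\Theta$ independent of $N$.

**(M2) Homogeneity.** $M$ depends only on the spacings, and $M_{i+1,j+1}=RM_{ij}$.

**(M3) Quasi-locality.** For every $\varepsilon>0$ there is a finite-range $M'$ with

$$\limsup_{N\to\infty}\frac1N\Big\langle\max_{v\in\mathbb C^N,\ |v_j|\le1}|(M-M')v|^2\Big\rangle\le\varepsilon .$$

Condition (M3) holds if $M$ has finite range. Given (M1), it also holds if $\gamma$ has finite range, since $M$ is then a uniform limit of polynomials in $\gamma$. No smoothness is required, and $M$ need not be close to a constant.

The *effective mobility* is

$$\sigma=\inf_F\lim_{N\to\infty}\frac1N\langle v\cdot Mv\rangle,\qquad v_i=1+\partial_i\sum_jR^jF,\tag{2.4}$$

where $F$ runs over real test functions. We show in Sec. V that the limit exists and that $\Theta^{-1}\le\sigma\le\Theta$. For a constant scalar friction, $\sigma=1/\gamma$.

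## III. Correlation functions

As in Ref. [3], we allow a parameter vector $X\in\mathbb R^d$ and identify $\tau=|X|^2$. Derivatives with Greek indices act on $X$. Wave numbers belong to $(2\pi/N)\mathbb Z$, so $k\to0$ with $k\neq0$ entails $N\to\infty$.

With $\rho_k=N^{-1/2}\sum_je^{ikE_j}$, the density and current correlation functions are

$$S(k,X)=(\rho_k,e^{|X|^2L}\rho_k),\qquad C_{\mu\nu}(E,X)=-\frac1N\sum_{k\ne0}\frac{e^{-ikE}}{k^2}\,\partial_\mu\partial_\nu S(k,X).\tag{3.1}$$

The second formula is the continuity relation of Ref. [3]. The term $k=0$, a rigid rotation of the ring, is omitted.

We also resolve the current into individual levels. Let $y_j=E_j-j-N^{-1}\sum_l(E_l-l)$ be the displacement of level $j$. The correlator of the velocities of two levels whose labels differ by $n$ is

$$c_{\mu\nu}(n,X)=-\partial_\mu\partial_\nu\,(y_0,e^{|X|^2L}y_n).\tag{3.2}$$

**Theorem.** *Let $\beta>0$ and assume (M1)–(M3).*

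*(a) As $k\to0$, uniformly in $N$ and $X$,*

$$S(k,X)=\frac{|k|}{\pi\beta}\Big[e^{-\pi\sigma|k||X|^2}+o(1)\Big].\tag{3.3}$$

*(b) As $|X|\to\infty$ with $|X|^2/N\to0$, uniformly in $|E|\le N/2$,*

$$C_{\mu\nu}(E,X)=\frac1{2\pi^2\beta}\,\partial_\mu\partial_\nu\ln\big(E^2+\pi^2\sigma^2|X|^4\big)+o(|X|^{-2}).\tag{3.4}$$

*The same formula holds for $c_{\mu\nu}(n,X)$, with $n$ in place of $E$. In particular, for $d=1$, both $X^2C(0,X)$ and $X^2c(0,X)$ tend to $-2/\pi^2\beta$.*

*(c) Let $\tau_0\to\infty$, and let $k_1,\dots,k_m$ be a fixed number of distinct wave numbers with $k_a\tau_0\to q_a\in(0,\infty)$. In the stationary process, take the modes $(\pi\beta/k_a)^{1/2}\rho_{k_a}$ at time $\tau_0t$. They converge in finite-dimensional distributions to independent complex Ornstein–Uhlenbeck processes with covariances $e^{-\pi\sigma q_a|t-t'|}$.*

We treat density and displacement together. The symbols $\phi_k$ and $e_j$ stand for either of the pairs

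$$\phi_k=\frac{\rho_k}{ik},\quad e_j=e^{ikE_j};\qquad\qquad \phi_k=u_k\equiv N^{-1/2}\sum_je^{ikj}y_j,\quad e_j=e^{ikj}.\tag{3.5}$$

In the second case $k\in(-\pi,\pi]$ and $k\ne0$. In both cases $\partial_j\phi_k=N^{-1/2}e_j$. Constants implied by $\lesssim$ and $O(\cdot)$ never depend on $N$, $k$, $\tau$, or the block length $\ell$ introduced below.

## IV. Equilibrium estimates

We write $\mathcal E_0$ and $L_0$ for the case $M=1$. Thus $\mathcal E_0(\phi_k)=1/\beta$.

Since $W$ is convex, the law of the spacings is log-concave. We use the following standard facts [14].

- Linear images and weak limits of log-concave laws are log-concave. Such a law has a density unless a hyperplane carries it.
- A real log-concave variable of unit variance has a density bounded by $1$. It deviates from its mean by more than $s$ with probability at most $2e^{1-s}$.
- If log-concave densities converge weakly to a density, they converge in $L^1$, and locally uniformly in the interior of its support.

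Moreover, smooth functions of compact support in the ambient space are dense in the space $H^1$ of a log-concave density. To see this, cut off at infinity, dilate slightly about an interior point, and mollify.

### A. Sutherland's spectrum

Let $T$ be the map $E_j\to E_{j-1}+1$, and let $\mathfrak H_k$ be the space of functions with $f\circ T=e^{ik}f$. It contains $\phi_k$, and by (M2) it is invariant under $e^{\tau L}$. Let $\lambda(k)$ be the $2\pi$-periodic function equal to $\pi|k|-k^2/2$ on $[-\pi,\pi]$.

**Lemma 1.** *On $\mathfrak H_k$ one has $-L_0\ge\lambda(k)$, and hence $-L\ge\lambda(k)/\Theta$.*

*Proof.* This is the known lower edge of Sutherland's spectrum [15]. Let $P_\kappa$ be the Jack polynomial with parameter $2/\beta$ in the variables $e^{2\pi iE_j/N}$, for a partition $\kappa_1\ge\dots\ge\kappa_N=0$. Put $\bar E=N^{-1}\sum_{j=1}^NE_j$. For $\alpha\in(2\pi/N)\mathbb Z$, the function $e^{i\alpha\bar E}P_\kappa$ is an eigenfunction of $-L_0$ with eigenvalue

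$$\frac1{\beta N^2}\sum_j(2\pi\kappa_j+\alpha)^2+\frac{2\pi^2}{N^2}\sum_{i<j}(\kappa_i-\kappa_j).\tag{4.1}$$

These functions are complete, because multiplication by a suitable $e^{i\alpha\bar E}$ turns any eigenfunction of $R$ into a symmetric function on the torus.

Since $T$ preserves $\bar E$, the eigenfunction belongs to $\mathfrak H_k$ with $k=2\pi|\kappa|/N$. The second term of (4.1) equals $\sum_c\lambda(2\pi c/N)$, summed over the column lengths $c$ of $\kappa$. The function $\lambda$ is a concave increasing function of the distance to $2\pi\mathbb Z$, so it is subadditive. The sum is therefore at least $\lambda(k)$. ∎

In particular $\|u_k\|^2\le1/\beta\lambda(k)$. The distance $s_j=E_j-E_0$ has mean $j$, and

$$\operatorname{Var}s_j=\frac1N\sum_k|e^{ikj}-1|^2\|u_k\|^2\lesssim\ln(2+|j|).\tag{4.2}$$

By log-concavity, for every fixed $p$,

$$\|s_j-j\|_p\lesssim\ln^{1/2}(2+|j|),\qquad \operatorname{Prob}\big(|s_j-j|\ge|j|/2\big)\lesssim e^{-\sqrt{|j|}}.\tag{4.3}$$

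It follows that the number $n_j$ of levels within distance $3$ of $E_j$ has bounded moments of all orders. Related static bounds appear in Ref. [16].

### B. A sum rule

Let $Y$ be a vector field, smooth up to the boundary, with $|Y_i-Y_j|\le{\rm const}\,|E_i-E_j|$ for all $i,j\in\mathbb Z$. Then $\delta Y=\sum_j(\beta Y_j\partial_jW-\partial_jY_j)$ is bounded, and $\langle Y^*\cdot\nabla f\rangle=(\delta Y,f)$. Taking $f=\delta Y$ and integrating by parts once more gives

$$\|\delta Y\|^2=\sum_{i,j}\langle(\partial_iY_j)^*\,\partial_jY_i\rangle+\beta\langle\mathcal H(Y)\rangle,\tag{4.4}$$

where $\mathcal H$ is the Hessian form of $W$:

$$\mathcal H(Y)=\sum_{i<j}\frac{|Y_i-Y_j|^2}{\mathsf s(E_i-E_j)^2}\ge\sum_j\frac{|Y_{j+1}-Y_j|^2}{g_j^2},\qquad \mathsf s(E)=\frac N\pi\Big|\sin\frac{\pi E}N\Big|.\tag{4.5}$$

These integrations by parts are valid for all $\beta>0$, since $P_{\rm eq}$ vanishes on the boundary and $1/g_j$ is integrable.

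**Lemma 2.** *For $0<|k|\le\pi$,*

$$1-O(|k|^{1/2})\le\beta\lambda(k)\|\phi_k\|^2\le1.\tag{4.6}$$

*Consequently, for $f\in\mathfrak H_k\cap H^1$,*

$$\big|\mathcal E_0(\phi_k,f)-\lambda(k)(\phi_k,f)\big|\lesssim|k|^{1/4}\,\mathcal E_0(f)^{1/2}.\tag{4.7}$$

*Proof.* The upper bound is Lemma 1. For the lower bound take $Y_j=N^{-1/2}e^{ik\theta_j}$ with $\theta_j=\theta(E_j)$. For the density mode put $\theta(E)=E$. For the displacement mode let $\theta$ be the staircase $\max\{l:E_l\le E\}$, convolved with a smooth probability density on $[-1,1]$. In that case $|\theta_j-j|\le n_j$.

In both cases $\sum_i|\partial_i\theta_j|\lesssim n_j$. Hence $(\delta Y,\phi_k)=1+O(k)$, and the first term of (4.4) is $O(k^2)$. For the second term define

$$r_j=\frac{|e^{ik(\theta_j-\theta_0)}-1|}{\mathsf s(s_j)},\qquad r^0_j=\frac{|e^{ikj}-1|}{\mathsf s(j)},\qquad -\tfrac N2<j\le\tfrac N2,\quad j\ne0 .$$

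Then $\langle\mathcal H(Y)\rangle=\frac12\sum_j\|r_j\|^2$, while Fejér's identity gives $\frac12\sum_j(r_j^0)^2=\lambda(k)$.

On the event $|s_j-j|<|j|/2$,

$$|r_j-r_j^0|\lesssim\frac{|k|}{|j|}\big(|\theta_j-\theta_0-j|+|s_j-j|\big).$$

On the complement we use $r_j^0\lesssim|k|$ and $r_j\lesssim|k|(n_0+|\theta_j-\theta_0|)$. Here the term $n_0$ covers the case that the two levels are within distance $1$ on the ring. By (4.3),

$$\|r_j-r_j^0\|\lesssim|k|\,|j|^{-1}\ln^{1/2}(2+|j|).$$

Minkowski's inequality gives $\langle\mathcal H(Y)\rangle^{1/2}\le\lambda(k)^{1/2}+O(|k|)$. Now (4.6) follows from $|(\delta Y,\phi_k)|\le\|\delta Y\|\|\phi_k\|$.

Finally, the form $\mathcal E_0-\lambda(k)\|\cdot\|^2$ is nonnegative on $\mathfrak H_k$ and is $O(|k|^{1/2})$ at $\phi_k$. The Schwarz inequality for this form gives (4.7). ∎

The next lemma is a variant of the Brascamp–Lieb inequality [17].

**Lemma 3.** *Let $f\in\mathfrak H_k\cap H^1$ with $\lambda(k)>0$, and suppose that $\partial_jf=a_j+b_{j-1}-b_j$. Then*

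$$\beta^{1/2}\|f\|\le\lambda(k)^{-1/2}\Big(\sum_j\|a_j\|^2\Big)^{1/2}+\Big(\sum_j\|g_jb_j\|^2\Big)^{1/2}.\tag{4.8}$$

*If $a=0$, the bound without its first term holds for every $f\in H^1$ of mean zero.*

*Proof.* Let $w$ be a finite combination of the eigenfunctions in $\mathfrak H_k$. Summation by parts gives

$$\beta(-L_0w,f)=\sum_j(\partial_jw,a_j)+\sum_j(\partial_{j+1}w-\partial_jw,b_j).$$

Lemma 1 gives $\langle|\nabla w|^2\rangle\le\beta\|L_0w\|^2/\lambda(k)$. Equation (4.4) with $Y=\nabla w$ gives $\langle\mathcal H(\nabla w)\rangle\le\beta\|L_0w\|^2$. Apply (4.5) and the Schwarz inequality, and let $-L_0w\to f$. If $a=0$, use all nonconstant eigenfunctions. ∎

We apply the lemma to a test function $F$. Derivatives of $F$ contribute to $b$, and derivatives of $e_j$ contribute $a_j=O(|k|N^{-1/2})$. The result is

$$\Big\|N^{-1/2}\sum_je_jR^jF\Big\|\lesssim1\quad(0<|k|\le\pi),\qquad \operatorname{Var}\sum_{j=1}^\ell R^jF\lesssim\ell\quad(\ell\le N).\tag{4.9}$$

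### C. Infinite system

**Lemma 4.** *As $N\to\infty$, the law of any fixed finite set of spacings converges in total variation to a log-concave density. The limits define a law $P_\infty$ of $\{g_j\}_{j\in\mathbb Z}$ that is invariant and ergodic under $R$.*

*Proof.* Killip and Stoiciu [18] proved that the point process $\{E_j\}$ converges in distribution for every $\beta>0$. The limit is stationary. An interval of length $s$ is empty with probability $\langle(g_0-s)_+\rangle$, which tends to zero uniformly in $N$ as $s\to\infty$. Hence the limit has infinitely many points in both directions.

Let $F$ be a test function, and let $\varphi$ be continuous with compact support and unit integral. Then $\langle F\rangle=\langle\sum_{j\in\mathbb Z}\varphi(E_j)R^jF\rangle$. The sum is a continuous functional of a doubly infinite configuration. It is bounded in $L^2$, because $\langle n_0\rangle$ is bounded. So the spacings converge weakly.

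For fixed real $a_j$, finite in number and not all zero,

$$\operatorname{Var}\sum_ja_jg_j=\frac1N\sum_k\Big|\sum_ja_je^{-ikj}\Big|^2|e^{ik}-1|^2\|u_k\|^2 .$$

By (4.6) this stays bounded away from zero, and by (4.3) the variance converges. No hyperplane carries the limit, so the convergence holds in total variation. Ergodicity follows from the second bound in (4.9). ∎

## V. Effective friction

### A. Local limits

In this section $N\to\infty$ and $k\to0$. A subscript $\infty$ refers to $P_\infty$.

For functions $\eta_N$ of the spacings, we write $\eta_N\rightharpoonup\xi$ if $\|\eta_N\|$ is bounded and $\langle G\eta_N\rangle\to\langle G\xi\rangle_\infty$ for every local $G$. By Lemma 4 and a diagonal argument, every bounded sequence has a subsequence with such a limit $\xi\in L^2(P_\infty)$.

Let $[\eta]$ denote the vector field with components $N^{-1/2}e_jR^j\eta$. For a finite-range matrix and a local $G$,

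$$M'[G]=\Big[\sum_{|j|\le r}e_0^*e_j\,m_jR^jG\Big],$$

and $e_0^*e_j\to1$ in probability. By (M3), the functions $\sum_jm_jR^jG$ converge in $L^2(P_\infty)$ as $\varepsilon\to0$. Calling the limit $\mathsf MG$, we obtain

$$\big\langle[G]^*\cdot M[\eta_N]\big\rangle\to(\mathsf MG,\xi)_\infty\qquad\text{whenever }\eta_N\rightharpoonup\xi .\tag{5.1}$$

This also holds for $k=0$, where $e_j=1$. By (M1), $\mathsf M$ extends to a real self-adjoint operator on $L^2(P_\infty)$ with $\Theta^{-1}\le\mathsf M\le\Theta$.

For a test function $F$, put

$$DF=\partial_0\sum_jR^jF=\sum_iR^{-i}\partial_iF,$$

and let $\mathcal G\subset L^2(P_\infty)$ be the closed complex span of these functions. Its elements have mean zero, because $\sum_i\partial_iF=0$. By density, $DF\in\mathcal G$ for every $H^1$ function $F$ of finitely many spacings. Equation (2.4) becomes

$$\sigma=\min_{\xi\in1+\mathcal G}(\xi,\mathsf M\xi)_\infty\in[\Theta^{-1},\Theta].\tag{5.2}$$

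The main step of the paper is to show that no trial function, however nonlocal, does better than the local ones in (2.4).

**Proposition 5.** *Let $f=f_N\in H^1$ transform as $\phi_k$ does under $R$ and under common shifts of the levels, and let $\mathcal E_0(f)$ be bounded. Then*

$$\beta\mathcal E(f)\ge\sigma\,|\beta\mathcal E_0(\phi_k,f)|^2-o(1).\tag{5.3}$$

### B. Forces on a block of levels

Let $\Lambda=\{1,\dots,\ell\}$, with $\ell\ge2$ and $N\ge12\ell$. Let $\langle\cdot\rangle_\Lambda$ be the average conditioned on $E_1,\dots,E_\ell$. For a function of the spacings, this is the same as conditioning on $g_1,\dots,g_{\ell-1}$.

With $K(E)=(\pi/N)\cot(\pi E/N)$, define the external force on level $i\in\Lambda$, and its value for equally spaced levels, by

$$K_i=\sum_{l\notin\Lambda}K(E_i-E_l),\qquad K_i^0=\sum_{l\notin\Lambda}K(i-l).$$

Let $B$ be the event $E_\ell-E_1\le3\ell$.

**Lemma 6.** $\ \sum_{i\in\Lambda}\big\|1_B\langle|K_i-K_i^0|\rangle_\Lambda\big\|\lesssim\ln^2\ell$.

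*Proof.* Call two levels *near* if they are within distance $1$ on the ring. Let $K_{\rm far}$ equal $K$ for pairs that are not near, and zero otherwise. By (4.3), for $1\le|j|\le N/2$ and every fixed $p$,

$$\|K_{\rm far}(s_j)-K(j)\|_p\lesssim j^{-2}\ln^{1/2}(2+|j|).\tag{5.4}$$

Summed over $i\in\Lambda$ and $l\notin\Lambda$, this is $O(\ln^2\ell)$. Since $\sum_{j\ne0}K(j)=0$, it also shows that the total far force on any level is bounded in every $L^p$.

It remains to treat near pairs. By reflection we need consider only the left end of the block. On $B$, their contribution to $|K_i|$ is at most $Z\,1_{E_i-E_1\le1}$, where

$$Z=\sum_{l\le0<m,\ E_m-E_l\le1}K(E_m-E_l).$$

For $\beta\le1$ this variable is not square integrable, so we estimate its conditional average.

Take a smooth $\varphi$ equal to $1$ on $[-1,0]$ and to $0$ below $-2$. Set $Y_l=\varphi(E_l-E_1)$ for $\ell-N<l\le0$, and $Y_i=0$ on $\Lambda$. Integration by parts in the outside levels gives $\langle\delta Y\rangle_\Lambda=0$. On $B$, the terms of $\delta Y$ are as follows.

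- Near pairs with $l\le0<m$ contribute exactly $\beta Z$.
- The other near pairs and the divergence term contribute $O(n_1^2)$, since $\varphi$ is Lipschitz.
- The far forces contribute a variable bounded in $L^4$, by (5.4) and $\sum_l\operatorname{Prob}(Y_l\ne0)^{1/8}\lesssim1$.

Thus $\|1_B\langle Z\rangle_\Lambda\|_4\lesssim1$. Hölder's inequality and $\sum_{i\ge1}\operatorname{Prob}(E_i-E_1\le1)^{1/4}\lesssim1$ complete the proof. ∎

### C. Proof of Proposition 5

The symmetry of $f$ implies that $\nabla f=[\eta_N]$ for a function $\eta_N$ of the spacings, with

$$\|\eta_N\|^2=\beta\mathcal E_0(f),\qquad\langle\eta_N\rangle=\beta\mathcal E_0(\phi_k,f).$$

We may pass to a subsequence with $\eta_N\rightharpoonup\xi$. For every local $G$, positivity of $M$ and (5.1) give

$$\liminf\beta\mathcal E(f)\ge2\operatorname{Re}(\mathsf MG,\xi)_\infty-(\mathsf MG,G)_\infty .$$

Letting $G\to\xi$, we find $\liminf\beta\mathcal E(f)\ge(\xi,\mathsf M\xi)_\infty$. In view of (5.2), it suffices to prove

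$$\xi-\langle\xi\rangle_\infty\in\mathcal G.\tag{5.5}$$

Fix $\ell$. The function $h=N^{1/2}e_0^*f$ depends only on the spacings. For $i\in\Lambda$ it satisfies $\partial_ih=e_0^*e_iR^i\eta_N$, so $\sum_{i\in\Lambda}\|\partial_ih\|^2\lesssim\ell$.

*Step 1: splitting off a slowly varying gradient.* For $t>0$ there is a function $\psi_0$ of the spacings such that

$$\frac{\|\psi_0\|^2}t+\sum_{i\in\Lambda}\|\partial_i\psi_0\|^2+\beta t\sum_{i=1}^{\ell-1}\Big\|\frac{(\partial_{i+1}-\partial_i)(h-\psi_0)}{g_i}\Big\|^2\le\sum_{i\in\Lambda}\|\partial_ih\|^2 .\tag{5.6}$$

To prove this, freeze the levels outside $\Lambda$. Those inside range over a simplex. On a smooth convex domain compactly contained in it, let $A=-\Delta+\beta\nabla W\cdot\nabla$ with Neumann boundary conditions. Put $w=(1+tA)^{-1}h$ and $\psi_0=h-w=tAw$.

The weighted Bochner–Reilly formula [19] states that $\int|Aw|^2e^{-\beta W}$ equals $\int\big(|\nabla^2w|^2+\beta\,\nabla w^*\cdot\nabla^2W\,\nabla w\big)e^{-\beta W}$ plus a boundary term. The boundary term is nonnegative for a convex domain. By (4.5), the third term of (5.6), restricted to the domain, is therefore at most $t\|Aw\|^2$.

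In the spectral representation of $A$, inequality (5.6) on the domain then reduces to

$$\frac{2t\omega^2+t^2\omega^3}{(1+t\omega)^2}\le\omega\qquad(\omega\ge0),$$

which is true. Choose the domain to be fixed in affine coordinates on the simplex, so that $\psi_0$ is measurable in the frozen levels and invariant under common shifts. Integrate over the frozen levels, let the domains exhaust the simplex, and take a weak limit. This proves (5.6).

*Step 2: truncation.* Take $t=\ell^{1/4}$. Project $\psi_0$ onto the complex disc of radius $\ell^{3/4}$. Multiply the result by a smooth cutoff in $(E_\ell-E_1)/\ell$ that equals $1$ below $2$ and $0$ above $3$. Call the product $\psi$.

Then $|\psi|\le\ell^{3/4}$, and $\psi$ vanishes off $B$. By (5.6) and (4.3), $\psi$ and $\psi_0$ agree, together with their derivatives in $\Lambda$, outside an event of probability $O(\ell^{-1/4})$.

Put $v_i=\partial_i(h-\psi)$. The projection is $1$-Lipschitz, and the cutoff has only two nonzero derivatives, both $O(1/\ell)$. Thus (5.6) gives the first of the bounds

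$$\sum_{i\in\Lambda}\|v_i\|^2\lesssim\ell,\qquad\sum_{i=1}^{\ell-1}\|v_{i+1}-v_i\|_1\lesssim\ell^{7/8}.\tag{5.7}$$

For the second we use the Schwarz inequality. The exceptional event contributes $O(\ell^{-1/8})\sum_i\|v_i\|$. Its complement contributes $O\big((\sum_{i<\ell}\langle g_i^2\rangle)^{1/2}(\ell/t)^{1/2}\big)$, by (5.6).

*Step 3: localization.* Let $F_N=\langle\psi\rangle_\Lambda$, a bounded function of $g_1,\dots,g_{\ell-1}$. Its weak derivatives are

$$\partial_iF_N=\langle\partial_i\psi\rangle_\Lambda+\beta\big\langle(\psi-F_N)(K_i-K_i^0)\big\rangle_\Lambda .$$

The moving endpoints of the region of integration contribute nothing, because $\psi$ is bounded and the weight vanishes there. By Lemma 6, the $L^2$ norms of the last term sum to $O(\ell^{3/4}\ln^2\ell)$. Together with (5.7), this gives

$$\partial_iF_N=\langle\partial_ih\rangle_\Lambda-\zeta_i,\qquad\sum_{i\in\Lambda}\|\zeta_i\|\lesssim\ell,\qquad\sum_{i=0}^{\ell}\|\zeta_{i+1}-\zeta_i\|_1\lesssim\ell^{7/8},\tag{5.8}$$

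with the convention $\zeta_0=\zeta_{\ell+1}=0$.

*Step 4: the limits.* Let $N\to\infty$ at fixed $\ell$. The densities of $(g_1,\dots,g_{\ell-1})$ converge locally uniformly inside the limiting support. Along a subsequence, $F_N$ and $\zeta_i$ converge there weakly in $H^1_{\rm loc}$ and $L^2_{\rm loc}$, respectively.

The bounds (5.8) persist by lower semicontinuity. The term $\langle\partial_ih\rangle_\Lambda$ tends to the conditional average of $R^i\xi$ given $g_1,\dots,g_{\ell-1}$. The limit $F$ of $F_N$ belongs to $H^1$, so $\mathcal G$ contains

$$\frac1\ell DF=\frac1\ell\sum_{i\in\Lambda}\langle\xi\mid g_{1-i},\dots,g_{\ell-1-i}\rangle_\infty-\zeta^{(\ell)},\qquad\zeta^{(\ell)}=\frac1\ell\sum_{i\in\Lambda}R^{-i}\zeta_i .$$

Now let $\ell\to\infty$. The first term tends to $\xi$ in $L^2$ by martingale convergence. By (5.8), $\zeta^{(\ell)}$ is bounded in $L^2$ and

$$\|R\zeta^{(\ell)}-\zeta^{(\ell)}\|_1\lesssim\ell^{-1/8}.$$

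Any weak limit point of $\zeta^{(\ell)}$ is thus invariant under $R$, and hence constant by Lemma 4. Since $\mathcal G$ is weakly closed, it contains $\xi$ minus a constant. The constant is $\langle\xi\rangle_\infty$, because elements of $\mathcal G$ have mean zero. This proves (5.5). ∎

## VI. Asymptotic solution

### A. Density correlations

Abbreviate $\lambda=\lambda(k)$. Let $m_k(d\omega)$ be the spectral measure of $-L/\lambda$ in the vector $(\beta\lambda)^{1/2}\phi_k$. It is supported in $[\Theta^{-1},\infty)$, and its first moment is at most $\Theta$. By Lemma 2 its mass tends to $1$. We claim that

$$m_k\to\delta_\sigma\quad\text{weakly as }k\to0,\ \text{for any choice of }N.\tag{6.1}$$

Let $m$ be the limit along a subsequence. It is a probability measure.

First take a test function $F$ and put $\Psi=N^{-1/2}\sum_je_jR^jF$. By (4.9), $\lambda\|\Psi\|^2\to0$. Replacing $\phi_k$ by $\phi_k+\Psi$ therefore leaves the limit $m$ unchanged. Moreover $\nabla(\phi_k+\Psi)-[1+DF]\to0$ in $L^2$. By (5.1),

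$$\int\omega\,dm\le\lim\beta\mathcal E(\phi_k+\Psi)=\big(1+DF,\mathsf M(1+DF)\big)_\infty .\tag{6.2}$$

Taking the infimum over $F$ gives $\int\omega\,dm\le\sigma$.

Next take $f=\lambda(-L)^{-1}\phi_k$, which has the symmetries of $\phi_k$. Then

$$I_k\equiv\int\omega^{-1}dm_k=\beta\lambda(\phi_k,f)=\beta\mathcal E(f)\le\Theta .$$

Equation (4.7) gives $\beta\mathcal E_0(\phi_k,f)=I_k+o(1)$. Proposition 5 then gives $I_k\ge\sigma I_k^2-o(1)$, so $\int\omega^{-1}dm\le1/\sigma$.

Combining the two bounds,

$$\int\frac{(\omega-\sigma)^2}\omega\,dm\le\sigma-2\sigma+\sigma=0,$$

which proves (6.1).

For the density mode,

$$S(k,X)=\frac{k^2}{\beta\lambda}\int e^{-\omega\lambda|X|^2}\,m_k(d\omega).$$

The functions $\omega\mapsto e^{-\omega t}$, $t\ge0$, are uniformly bounded and uniformly Lipschitz on $[(2\Theta)^{-1},\infty)$. Also $\lambda/\pi|k|\to1$. Part (a) of the theorem follows.

### B. Current and velocity correlations

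Both $C_{\mu\nu}$ and $c_{\mu\nu}$ equal $-(2\delta_{\mu\nu}\partial_\tau+4X_\mu X_\nu\partial_\tau^2)\,U$ at $\tau=|X|^2$, where

$$U(E,\tau)=\frac1N\sum_ke^{-ikE}(\phi_k,e^{\tau L}\phi_k).$$

It suffices to find $\tau^p\partial_\tau^pU$ up to $o(1)$ for $p=1,2$.

Put $J_k=(-\tau)^p\partial_\tau^p(\phi_k,e^{\tau L}\phi_k)$. Lemma 1 and $\mathcal E(\phi_k)\le\Theta/\beta$ imply

$$0\le J_k\lesssim\min\big(\tau,\|\phi_k\|^2\big)\,e^{-\lambda(k)\tau/2\Theta}.\tag{6.3}$$

Wave numbers $|k|>\pi$ occur only for the current. By (6.3) and the Appendix, their total contribution is $o(1)$.

For $|k|\tau$ in a compact subset of $(0,\infty)$, Eq. (6.1) gives, uniformly,

$$J_k=\tau\big[h_p(k\tau)+o(1)\big],\qquad h_p(q)=\frac\sigma\beta(\pi\sigma|q|)^{p-1}e^{-\pi\sigma|q|}.$$

For $|k|\le\pi$, Eq. (6.3) bounds $J_k/\tau$ by a constant times $e^{-\pi|k|\tau/4\Theta}$. The mesh $2\pi\tau/N$ of the variable $k\tau$ tends to zero. Dominated convergence yields, uniformly in $E$,

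$$(-\tau)^p\partial_\tau^pU=\frac\tau N\sum_{k\in(2\pi/N)\mathbb Z}e^{-ikE}h_p(k\tau)+o(1).$$

The Fourier transform of $h_p$ decays quadratically. For $|E|\le N/2$, Poisson summation therefore replaces the first term on the right, with error $O(\tau^2/N^2)$, by

$$\int\frac{dq}{2\pi}\,e^{-iqE/\tau}h_p(q)=-(-\tau)^p\,\partial_\tau^p\,\frac{\ln(E^2+\pi^2\sigma^2\tau^2)}{2\pi^2\beta}.$$

This proves part (b).

### C. Gaussian statistics

The form (2.3) is regular and strongly local on the closure of the configuration space, so it defines a stationary diffusion [20]. For $f$ in the domain of $L$, the process $f-\int Lf\,d\tau$ is a continuous martingale. The bracket of two such martingales is $(2/\beta)\int\nabla f\cdot M\nabla f'\,d\tau$.

Take the density modes, write $\lambda_a=\lambda(k_a)$, and put $f_a=\sigma\lambda_a(-L)^{-1}\phi_{k_a}$. Let $\Psi_a$ be the corrector of Sec. VI A at wave number $k_a$. By (6.1),

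$$\lambda_a\|f_a-\phi_{k_a}\|^2\to0,\qquad\beta\mathcal E(f_a)\to\sigma,\qquad\beta\mathcal E(f_a,\phi_{k_a}+\Psi_a)\to\sigma .$$

Hence $\beta\mathcal E(f_a-\phi_{k_a}-\Psi_a)$ tends to the right-hand side of (6.2) minus $\sigma$. For nearly optimal $F$, the field $\nabla f_a$ is thus as close as we wish to $[1+DF]$.

Use (M3) and approximate local functions by test functions. Then $\nabla f_a^*\cdot M\nabla f_b$ is approximated in $L^1$ by

$$\frac1N\sum_je^{i(k_b-k_a)E_j}R^jG,$$

where $G$ is a test function with $\langle G\rangle_\infty$ close to $\sigma$. By (4.9), $\nabla f_a^*\cdot M\nabla f_b\to\sigma\delta_{ab}$ in $L^1$. The same argument with $k_a+k_b$ gives $\nabla f_a\cdot M\nabla f_b\to0$.

Let $Z_a(t)$ be the value of $(\beta\lambda_a)^{1/2}f_a$ at time $\tau_0t$. Its drift is $-\pi\sigma q_aZ_a+o(1)$ in $L^2$. By the martingale central limit theorem, the martingale parts converge to independent complex Brownian motions of variance $2\pi\sigma q_at$. Solve the linear equation from time $-t_0$. The initial value is bounded in $L^2$ by stationarity, so its contribution vanishes as $t_0\to\infty$. This proves part (c). ∎

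## VII. Comparison with the constant-friction theory

### A. Renormalization of the friction

In Ref. [3] the friction in (1.2) is fixed by the mean-square level velocity, which equals $2/\beta\gamma$. This relation does not survive hydrodynamic interaction.

Take $M_{ij}=\delta_{ij}m(g_i)$, with $m(g_0)$ not constant $P_\infty$-almost surely. The mean-square velocity $2\mathcal E(y_0)$ tends to $2\langle m\rangle_\infty/\beta$. For a function $F(g_0)$ with $F'=m$, we have $DF=m(g_{-1})-m(g_0)$, and

$$(1,\mathsf M\,DF)_\infty=-\tfrac12\big\langle[m(g_{-1})-m(g_0)]^2\big\rangle_\infty<0 .$$

The inequality is strict by ergodicity. Thus $\xi=1$ is not the minimizer in (5.2), and $\sigma<\langle m\rangle_\infty$. The scale of $X$ in (3.3) is changed, while the tail (1.1), from which this scale drops out, is not.

### B. Nonlocal friction

Assume only (M1) and (M2). The mean-square displacement of a level is

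$$\frac2N\sum_k\big(u_k,(1-e^{\tau L})u_k\big).$$

For $|k|\le1/\tau$ each term is $O(\tau)$. For the other wave numbers we use Lemmas 1 and 2. The result, for $2\le\tau\le N$, is

$$\big\langle[y_0(\tau)-y_0(0)]^2\big\rangle=\frac2{\pi^2\beta}\ln\tau+O(1).\tag{7.1}$$

This twice-integrated form of the universal law needs no locality.

The law itself can fail without (M3). Let $M$ be the constant circulant matrix with eigenvalues $\hat M(k)=\exp(\cos\ln|k|)$ for $0<|k|\le\pi$, and $\hat M(0)=1$. Then $\mathcal E(u_k,f)=\hat M(k)\mathcal E_0(u_k,f)$, so the first moment of $m_k$ is $\hat M(k)$. Equation (4.7) and the Schwarz inequality for $\mathcal E$ give $\int\omega^{-1}dm_k\le1/\hat M(k)+o(1)$. Hence $m_k$ concentrates at $\hat M(k)$.

For $d=1$, the argument of Sec. VI B now gives

$$\pi^2\beta X^2c(0,X)=4\Phi'(\ln X^2)-2\Phi(\ln X^2)+o(1),$$

where

$$\Phi(t)=\int_{-\infty}^\infty H(t+u+\cos u)\,du,\qquad H(v)=\pi e^v\exp(-\pi e^v).$$

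The function $\Phi$ has period $2\pi$. Its first Fourier coefficient has modulus $|\Gamma(1-i)J_1(1)|\ne0$, with $J_1$ the Bessel function. So $X^2c(0,X)$ oscillates in $\ln X$ and has no limit.

### C. Conclusion

Within the Brownian-motion model on a ring, the universal correlator (1.1) holds for every $\beta>0$ and every mobility satisfying (M1)–(M3). It holds for individual levels as well as for the current. At long wavelengths the hydrodynamic interaction enters only through the number $\sigma$.

Our argument gives no rate of convergence. It does not treat a confining potential on the line, nor levels with inertia, which is the other generalization mentioned in Ref. [3].

## Appendix: Wave numbers near multiples of $2\pi$

We show that, as $N,\tau\to\infty$,

$$\frac1N\sum_{|k|>\pi}\frac{\|\rho_k\|^2}{k^2}\,e^{-\lambda(k)\tau/2\Theta}\to0.\tag{A1}$$

Since $\lambda$ vanishes on $2\pi\mathbb Z$, this amounts to the absence of Bragg peaks.

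Choose a Schwartz function $w\ge0$ with $w\ge1$ on $[-1,1]$, such that $\check w(E)=(2\pi)^{-1}\int w(q)e^{iqE}dq$ is supported in $[-1,1]$. For $Q\in2\pi\mathbb Z\setminus\{0\}$ and $0<\varepsilon\le\pi$, Poisson summation gives

$$\frac1N\sum_{|k-Q|\le\varepsilon}\|\rho_k\|^2\le\varepsilon\sum_{j\in\mathbb Z}\big\langle\check w(\varepsilon s_j)\,e^{iQs_j}\big\rangle.\tag{A2}$$

By (4.3), the terms with $|j|>2/\varepsilon$ contribute $O(\varepsilon)$. In particular (A2) is bounded uniformly in $Q$ and $N$.

For the remaining terms, replace $\check w(\varepsilon s_j)$ by $\check w(\varepsilon j)$, at a total cost $O(\varepsilon\ln^{1/2}(2+1/\varepsilon))$. For $0<|j|<N$ the density of $s_j$ is unimodal and bounded by $(\operatorname{Var}s_j)^{-1/2}$. Integration by parts gives

$$|\langle e^{iQs_j}\rangle|\lesssim(\operatorname{Var}s_j)^{-1/2}.$$

The identity in (4.2) and the lower bound in (4.6) show that $\liminf_N\operatorname{Var}s_j\to\infty$ as $|j|\to\infty$. Therefore (A2) tends to zero, uniformly in $Q$, when first $N\to\infty$ and then $\varepsilon\to0$.

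Now split the sum (A1) according to whether $k$ is within $\varepsilon$ of $2\pi\mathbb Z$. Since $\sum_QQ^{-2}<\infty$, the first part is small by what we have just shown. The second is $O(e^{-\lambda(\varepsilon)\tau/2\Theta})$, by (A2) with $\varepsilon=\pi$. This proves (A1).
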